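# Rank Bounds for Intrinsic Quantum Codes Beyond the MacWilliams Semidefinite Program

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kubischta and Teixeira bounded the dimension $K$ of an intrinsic quantum code by a semidefinite program (SDP), and proved that $K\le5$ at depth $2$ in the $\mathrm{SU}(3)$ representation $(2,2)$. We prove closed-form bounds for irreducible representations of compact connected Lie groups, with arbitrary multiplicities in the error space, and show that they can be strictly stronger than this SDP. The main tool is a rank inequality for maps whose Gram matrix has a positive definite partial transpose. Consider depth-$2$ codes in the $N$-dimensional representation of highest weight $n\lambda$, where $\lambda$ has nonzero first Dynkin label and $n\to\infty$. For $\mathrm{SU}(q)$ we prove $K/N\le1/(q+1)+o(1)$, although the SDP is feasible up to $1/q-o(1)$. For orthogonal groups the SDP is off by an arbitrarily large factor. Two infinite families are solved exactly. For $q=3$ and every even $q\ge4$, the optimal depth-$2$ dimension in the $\mathrm{SU}(q)$ representation $(2,0,\dots,0,2)$ is $q(q+1)/2-1$. For every $n\ne3$, the largest permutation-invariant $n$-qubit code detecting one error has dimension $\lfloor n/3\rfloor+1$.

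## I. Introduction

### A. Overview

Most upper bounds on quantum codes come from weight enumerators. Enumerators are quadratic in the code projector, and for a fixed code dimension their constraints are convex. This makes the bounds computable, but it discards information about the ranks of operators built from the code. We show that this information changes the leading constant in the size of an optimal code.

We work with the intrinsic codes of Kubischta and Teixeira [1], [2]. Let $V$ be an $N$-dimensional unitary representation of a group $G$. A code is a subspace $\mathcal C\subseteq V$ of dimension $K\ge1$, with projector $P$. It *detects* an operator $E\in\mathscr L(V)$ if $PEP\in\mathbb CP$. The error sectors are the isotypic components under conjugation,
$$\mathscr L(V)=\bigoplus_\xi W_\xi .$$
Given a $G$-module $R$, we say that $\mathcal C$ *detects the types of $R$* if it detects all of $W_\xi$ for each irreducible $\xi$ in $R$.

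For a compact simple group and irreducible $V$, a *depth-$2$ code* is one that detects the whole adjoint sector $W_{\mathsf{Ad}}$. Such a code is *pure* if $PW_{\mathsf{Ad}}P=0$. Purity is assumed only where we say so.

The main theorem of [1] states that every code gives a feasible point of an SDP built from matrix-valued MacWilliams identities. Its principal application is the sharp bound $K\le5$ in the representation $(2,2)$ of $\mathrm{SU}(3)$. That paper asks for sharp bounds in larger families with multiplicities.

### B. Main contribution: bounds beyond the semidefinite program

Let $G$ be a compact connected Lie group. Write $V_\lambda$ for its irreducible representation of highest weight $\lambda$, and $d_\lambda$ for the dimension. Theorem 3 shows that a code in $V_\lambda$ detecting the types of $\mathscr L(V_\mu)$ satisfies
$$(d_\mu^2-1)K\le d_\mu d_{\lambda+\mu}-d_\lambda. \tag{1}$$
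If $\lambda-2\mu$ is dominant, it also satisfies
$$d_\mu K\le d_{\lambda-\mu}. \tag{2}$$
A further inequality applies when $V_\mu$ is a real representation. These bounds have three consequences.

1. **The SDP is not asymptotically tight.** Along every ray of $\mathrm{SU}(q)$ weights with nonzero first Dynkin label, (1) bounds the limiting depth-$2$ rate $K/N$ by $1/(q+1)$. The SDP cannot give a rate below $1/q$. On such rays for $\mathrm{SO}(m)$, with $m\ge5$ and $m\not\equiv2\pmod4$, the two rates are $1/\lceil m/2\rceil$ and $1/2$ (Corollary 1).
2. **The bound $K\le5$ belongs to an infinite sharp family.** For all $q\ge3$, depth-$2$ codes in $(2,0,\dots,0,2)$ have $K\le q(q+1)/2-1$. Equality is attained for $q=3$ and for even $q$ (Proposition 1).
3. **The depth-$2$ problem for $\mathrm{SU}(2)$ is solved in every irreducible representation.** At spin $n/2$ the optimum is $\lfloor n/3\rfloor+1$, except that it is $1$ for $n=3$ (Theorem A1).

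Inequality (1) does not replace the SDP in small representations. In $(2,2)$ it gives only $K\le12$, and the sharp value comes from (2).

### C. Relation to prior work

Linear programming bounds for a single spin are due to Bumgardner [3]. Okada [4] extended them to multiplicity-free, 2-homogeneous quantum metric spaces and derived closed-form distance-$2$ bounds there. For $\mathrm{SU}(2)$, his constructions and bounds place the optimal limiting rate between $1/3$ and $1/2$. The paired codewords in Appendix A follow his construction. We add the matching upper bound, and the central blocks needed to attain it at every length.

Teixeira [5] computed the MacWilliams transform for symmetric powers, and [6] gives the least length of a permutation-invariant distance-$2$ encoding of one qudit. Zhang and Chen [7] and Barg [8] bound the length of permutation-invariant codes as the distance grows with $K$ fixed. Our sharp results concern fixed distance and growing $K$. A complete SDP hierarchy for ordinary qubit codes appears in [9].

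The proof of (1) is related in spirit to Strassen's commutator bound for tensor rank [10] and to rank restrictions on states with positive partial transpose [11]. The proof of (2) adapts the idea of channel degradability [12], as used for cloning channels in [13]. The codes attaining (2) use a theorem of Girard et al. [14]. Our analysis of the SDP uses coherent-state symbols [15], [16] and Rains's monotonicity argument [17].

### D. A single spin as a special case

Identify the spin-$n/2$ representation with the space of $n$ bosons in two modes. Let $b_1,b_2$ be the creation operators on this space, and $a_1,a_2$ the annihilation operators. The commutation relation reads
$$b_j^\dagger b_i=\delta_{ij}I+a_i^\dagger a_j .$$
Hence the block matrix with $(i,j)$ entry $b_j^\dagger b_i$ is positive definite.

For a depth-$2$ code, $b_1\mathcal C$ and $b_2\mathcal C$ are independent subspaces of a space of dimension $n+2$. This gives $2K\le n+2$. The next section shows that positive definiteness also forces the complement of these subspaces to be large. The result is $3K\le n+3$.

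## II. General Rank Inequalities

No group is needed in this section. Let $V,V'$ be Hilbert spaces of dimensions $N,N'$. Inner products are conjugate-linear in the first argument. Operators carry the Hilbert–Schmidt inner product, with norm $\|\cdot\|_2$.

### A. Strictly PPT families

Linear maps $b_1,\dots,b_r:V\to V'$ have the Gram matrix $[b_i^\dagger b_j]_{i,j}$. Its partial transpose is the operator $\Gamma$ on $V^{\oplus r}$ with blocks
$$\Gamma_{ij}=b_j^\dagger b_i .$$
We call the family *strictly PPT* if $\Gamma$ is positive definite. An invertible linear recombination of the $b_i$ changes $\Gamma$ by a congruence, so it preserves this property.

### B. A fundamental rank inequality

**Theorem 1.** Let $b_1,\dots,b_r$ be strictly PPT. If a $K$-dimensional code in $V$ detects every $b_i^\dagger b_j$, then
$$(r^2-1)K\le rN'-N.$$

*Proof.* Write $Pb_i^\dagger b_jP=\sigma_{ij}P$. Compressing $\Gamma$ to $\mathcal C^{\oplus r}$ shows that $\sigma^{\mathsf T}$, and hence $\sigma$, is positive definite. After recombining the $b_i$, we may assume $\sigma_{ij}=\delta_{ij}$.

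Let $a_j:V\to V^{\oplus r}$ be the $j$th block column of $\Gamma^{1/2}$. Then
$$a_i^\dagger a_j=b_j^\dagger b_i, \tag{3}$$
and the map $(x_1,\dots,x_r)\mapsto\sum_ja_jx_j$ is injective on $V^{\oplus r}$.

On $\mathcal C$, the $b_j$ are isometries with mutually orthogonal ranges. By (3), so are the $a_i$. Therefore
$$Q_b=\sum_jb_jPb_j^\dagger,\qquad Q_a=\sum_ia_iPa_i^\dagger$$
are orthogonal projectors of rank $rK$. For every $x\in V$, (3) gives
$$\sum_i\|Q_bb_ix\|^2=\sum_{i,j}\|Pb_j^\dagger b_ix\|^2=\sum_{i,j}\|Pa_i^\dagger a_jx\|^2=\sum_j\|Q_aa_jx\|^2 .$$
It also gives $\|b_ix\|=\|a_ix\|$. Subtracting, we obtain
$$\sum_i\|(I-Q_b)b_ix\|^2=\sum_j\|(I-Q_a)a_jx\|^2. \tag{4}$$

Consider the linear map
$$T:V\to(\ker Q_b)^{\oplus r},\qquad Tx=\big((I-Q_b)b_ix\big)_{i=1}^r .$$
If $Tx=0$, then (4) shows that $a_1x=\sum_ia_ic_i$ for some $c_i\in\mathcal C$. Injectivity forces $x=c_1$. Thus $\ker T\subseteq\mathcal C$, and
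$$N-K\le\operatorname{rank}T\le r(N'-rK).$$
This rearranges to the claim. ∎

### C. Detection of the antisymmetric part

**Theorem 2.** Let $b_1,\dots,b_r$ be strictly PPT. Suppose that
$$P(b_i^\dagger b_j-b_j^\dagger b_i)P=c_{ij}P$$
for all $i,j$ and some scalars $c_{ij}$. Then $\lceil r/2\rceil K\le N'$. If every $c_{ij}$ is zero, then $rK\le N'$.

*Proof.* The matrix $c$ is Hermitian and satisfies $c^{\mathsf T}=-c$, so its spectrum is symmetric about zero. Let $Z\subseteq\mathbb C^r$ be the sum of its eigenspaces with nonnegative eigenvalue. Then $\dim Z\ge\lceil r/2\rceil$, and $\dim Z=r$ when $c=0$. For nonzero $x=(x_i)\in\mathcal C\otimes Z$,
$$\Big\|\sum_ib_ix_i\Big\|^2=\langle x,\Gamma x\rangle+\sum_{i,j}c_{ij}\langle x_i,x_j\rangle>0 .$$
Hence $\mathcal C\otimes Z$ injects into $V'$. ∎

## III. Equivariant Rank Bounds

Now let $G$ be a compact connected Lie group, with Haar probability measure $dg$.

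### A. Cartan products

Put $V=V_\lambda$ and $U=V_\mu$, with unit highest-weight vectors $v$ and $u$. The following fact is standard.

**Lemma 1.** If a linear map $X:U\to V$ satisfies $\langle gv,Xgu\rangle=0$ for all $g\in G$, then $X=0$.

*Proof.* The hypothesis says that $X$ is orthogonal to the submodule $Y\subseteq V\otimes U^*$ generated by $v\otimes u^*$, where $u^*=\langle u,\cdot\rangle$. The lowering operators annihilate $u^*$ and generate $V$ from $v$. Hence $V\otimes u^*\subseteq Y$.

The set $\{y\in U^*:V\otimes y\subseteq Y\}$ is a submodule, because $x\otimes Hy=H(x\otimes y)-Hx\otimes y$ for $H$ in the Lie algebra. It contains $u^*$, so it equals $U^*$. Thus $Y=V\otimes U^*$. ∎

The vector $v\otimes u$ generates a copy of $V_{\lambda+\mu}$ in $V\otimes U$. Let $\Pi$ be the projector onto it. For an orthonormal basis $(e_i)$ of $U$, define
$$b_i:V_\lambda\to V_{\lambda+\mu},\qquad b_ix=\Pi(x\otimes e_i). \tag{5}$$

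**Lemma 2.** The family (5) is strictly PPT.

*Proof.* By Schur's lemma,
$$\Pi=d_{\lambda+\mu}\int|gv\otimes gu\rangle\langle gv\otimes gu|\,dg .$$
Given vectors $x_j\in V$, put $X=\sum_j|x_j\rangle\langle e_j|$. Then
$$\sum_{i,j}\langle x_i,b_j^\dagger b_ix_j\rangle=d_{\lambda+\mu}\int|\langle gv,Xgu\rangle|^2\,dg .$$
By Lemma 1, this is positive unless every $x_j$ is zero. ∎

### B. Closed-form bounds

**Theorem 3.** Let $\lambda,\mu$ be dominant weights of a compact connected Lie group, and let $\mathcal C\subseteq V_\lambda$ be a code of dimension $K$.

(a) If $\mathcal C$ detects the types of $\mathscr L(V_\mu)$, then
$$(d_\mu^2-1)K\le d_\mu d_{\lambda+\mu}-d_\lambda .$$

(b) If $V_\mu$ is the complexification of a real representation and $\mathcal C$ detects the types of $\Lambda^2V_\mu$, then
$$\lceil d_\mu/2\rceil K\le d_{\lambda+\mu}.$$
If moreover $PW_\xi P=0$ for all these types, then $d_\mu K\le d_{\lambda+\mu}$.

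(c) If $\mathcal C$ detects the types of $\mathscr L(V_\mu)$ and $\lambda-2\mu$ is dominant, then
$$d_\mu K\le d_{\lambda-\mu}.$$

*Proof.* (a) The map
$$\Psi:\mathscr L(U)\to\mathscr L(V),\qquad\Psi(X)=\operatorname{Tr}_U[\Pi(I\otimes X)],$$
is equivariant, so the code detects its image. For the family (5) we have $b_i^\dagger b_j=\Psi(|e_j\rangle\langle e_i|)$. Apply Lemma 2 and Theorem 1.

(b) Choose the basis $(e_i)$ so that $G$ acts by real orthogonal matrices. The antisymmetric matrices then form a submodule of $\mathscr L(U)$ isomorphic to $\Lambda^2U$. Its image under $\Psi$ contains every $b_i^\dagger b_j-b_j^\dagger b_i$. Apply Lemma 2 and Theorem 2.

(c) Take the equivariant isometries
$$\iota:V_\lambda\to U\otimes V_{\lambda-\mu},\qquad\iota':V_{\lambda-\mu}\to U\otimes V_{\lambda-2\mu},$$
and put $\Phi(X)=\iota^\dagger(X\otimes I)\iota$ and $\Phi'(X)=\iota'^\dagger(X\otimes I)\iota'$. The range of $(I\otimes\iota')\iota$ is generated by $u\otimes u\otimes v''$, where $v''$ is a highest-weight vector. Swapping the two copies of $U$ therefore fixes this range pointwise. It follows that
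$$\Phi(X)=\iota^\dagger\big(I\otimes\Phi'(X)\big)\iota. \tag{6}$$

The map $\Phi$ is equivariant, positive and unital. Detection therefore gives a density matrix $\rho$ on $U$ with $P\Phi(X)P=\operatorname{Tr}(\rho X)P$. Choose $(e_i)$ to be an eigenbasis of $\rho$, with eigenvalues $p_i$. Put
$$a_i=(\langle e_i|\otimes I)\iota,\qquad\tau=\operatorname{Tr}_U(\iota P\iota^\dagger)=\sum_ia_iPa_i^\dagger .$$
From $Pa_i^\dagger a_jP=p_i\delta_{ij}P$ and from (6), respectively,
$$\operatorname{Tr}\tau^2=K\operatorname{Tr}\rho^2,\qquad\operatorname{Tr}\big(\tau\Phi'(\rho)\big)=\operatorname{Tr}\big(P\Phi(\rho)\big)=K\operatorname{Tr}\rho^2 .$$

Since $\iota'\iota'^\dagger\preceq I$, we have $\Phi'(\rho)^2\preceq\Phi'(\rho^2)$. Schur's lemma gives $\operatorname{Tr}\Phi'(X)=(d_{\lambda-\mu}/d_\mu)\operatorname{Tr}X$. The Cauchy–Schwarz inequality for $\tau$ and $\Phi'(\rho)$ now yields
$$(K\operatorname{Tr}\rho^2)^2\le K\operatorname{Tr}\rho^2\cdot\frac{d_{\lambda-\mu}}{d_\mu}\operatorname{Tr}\rho^2 .$$
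Dividing by $K(\operatorname{Tr}\rho^2)^2$ finishes the proof. ∎

Let $\omega_1$ be the highest weight of the defining representation of $\mathrm{SU}(q)$, or of $\mathrm{SO}(m)$ with $m\ge5$. In these cases $\mathscr L(\mathbb C^q)\cong\mathbf1\oplus\mathsf{Ad}$ and $\Lambda^2\mathbb C^m\cong\mathsf{Ad}$. Thus every depth-$2$ code in $V_\lambda$ satisfies
$$K\le\frac{q\,d_{\lambda+\omega_1}-d_\lambda}{q^2-1}\quad\text{for }\mathrm{SU}(q),\qquad K\le\frac{d_{\lambda+\omega_1}}{\lceil m/2\rceil}\quad\text{for }\mathrm{SO}(m). \tag{7}$$

### C. Separation from the semidefinite program

We recall the program of [1, Thm. 2]. Split each $W_\xi$ into orthogonal irreducible copies, indexed by $s$. Choose orthonormal bases $(E_i^s)_i$ of the copies that correspond under intertwiners. The superoperators
$$\Pi_{\xi st}(X)=\sum_i\langle E_i^s,X\rangle E_i^t,\qquad\mathrm{Twirl}_{\xi st}(X)=\sum_i(E_i^s)^\dagger XE_i^t$$
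form two bases of the equivariant superoperators. The MacWilliams matrix $M$ expands the second basis in the first. At depth $2$, the program asks for Hermitian matrices $A_\xi,B_\xi$ with
$$\begin{gathered}
A_\xi\succeq0,\qquad B_\xi\succeq0,\qquad A_\xi\preceq KB_\xi,\qquad\operatorname{vec}B=M\operatorname{vec}A,\\
\sum_\xi\operatorname{Tr}A_\xi=K,\qquad\sum_\xi\operatorname{Tr}B_\xi=K^2,\qquad A_\xi=KB_\xi\quad(\xi=\mathbf1,\mathsf{Ad}).
\end{gathered} \tag{8}$$

**Theorem 4.** Let $G$ be compact and connected with simple Lie algebra, and let $\lambda\ne0$ be dominant. Suppose that some Weyl group element of order $k$ fixes no nonzero vector of the Cartan subalgebra. Fix $0<\kappa<1/k$. For all sufficiently large $n$, the program (8) for $V_{n\lambda}$ is feasible for every integer $K$ with $1\le K\le\kappa\,d_{n\lambda}$.

The feasible points are constructed in Appendix B.

Let $K_n$ be the largest dimension of a depth-$2$ code in $V_{n\lambda}$. Let $K_n^{\rm SDP}$ be the best upper bound supplied by (8), namely one less than the first infeasible value of $K$.

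**Corollary 1.** Let $\lambda$ be dominant with nonzero first Dynkin label.

(i) For $\mathrm{SU}(q)$ with $q\ge2$,
$$\limsup_{n\to\infty}\frac{K_n}{d_{n\lambda}}\le\frac1{q+1}<\frac1q\le\liminf_{n\to\infty}\frac{K_n^{\rm SDP}}{d_{n\lambda}} .$$

(ii) For $\mathrm{SO}(m)$ with $m\ge5$ and $m\not\equiv2\pmod4$,
$$\limsup_{n\to\infty}\frac{K_n}{d_{n\lambda}}\le\frac1{\lceil m/2\rceil}<\frac12\le\liminf_{n\to\infty}\frac{K_n^{\rm SDP}}{d_{n\lambda}} .$$

*Proof.* Adding $\omega_1$ to $n\lambda$ changes only those factors of Weyl's dimension formula whose coroot involves the first simple coroot. Each such factor grows linearly in $n$ and changes by a constant. Hence
$$d_{n\lambda+\omega_1}/d_{n\lambda}\to1, \tag{9}$$
and the bounds on $K_n$ follow from (7).

For the bounds on $K_n^{\rm SDP}$, apply Theorem 4. In (i) use a $q$-cycle. In (ii) use $-1$, which belongs to the Weyl group for the stated values of $m$. ∎

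## IV. Equivariant Examples with Multiplicity

### A. The representations of $\mathrm{SU}(3)$

The representation $(p,s)$ has dimension $(p+1)(s+1)(p+s+2)/2$. By Theorem 3(a), its depth-$2$ codes satisfy
$$K\le\frac{s+1}{16}\big[3(p+2)(p+s+3)-(p+1)(p+s+2)\big].$$
When $p\ge2$, Theorem 3(c) also gives
$$K\le\frac{p(s+1)(p+s+1)}6 .$$
At $(2,2)$ the second bound is $K\le5$, which is [1, Prop. 3]. On the diagonal $p=s$, the first bound is the smaller one exactly when $p\ge12$.

### B. Optimal codes in $(2,0,\dots,0,2)$

We use one external result. Girard et al. [14] proved that, for even $q$ and for $q=3$, the channel
$$X\mapsto\frac{\operatorname{Tr}(X)I+X^{\mathsf T}}{q+1}$$
on $q\times q$ matrices is a convex combination of $D=q(q+1)/2$ unitary conjugations.

The Choi matrix of this channel is proportional to the projector onto $\operatorname{Sym}^2\mathbb C^q$, which has rank $D$. If a projector of rank $D$ is a sum of $D$ positive rank-one operators, their ranges are orthogonal. For these $q$, then, $\operatorname{Sym}^2\mathbb C^q$ has an orthonormal basis $\psi_1,\dots,\psi_D$ of maximally entangled vectors.

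**Proposition 1.** Let $q\ge3$, and let $V$ be the $\mathrm{SU}(q)$ representation with Dynkin labels $(2,0,\dots,0,2)$. Every depth-$2$ code in $V$ has
$$K\le\frac{q(q+1)}2-1 .$$
The bound is attained when $q=3$ and when $q$ is even.

*Proof.* Pieri's rule gives
$$\mathbb C^q\otimes(\operatorname{Sym}^2\mathbb C^q)^*\cong(1,0,\dots,0,2)\oplus(\mathbb C^q)^* .$$
The first summand has dimension $q(D-1)$. Theorem 3(c) with $\mu=\omega_1$ gives $K\le D-1$.

For attainment, use the decomposition
$$\mathscr L(\operatorname{Sym}^2\mathbb C^q)=\operatorname{Sym}^2\mathbb C^q\otimes\overline{\operatorname{Sym}^2\mathbb C^q}\cong\mathbf1\oplus\mathsf{Ad}\oplus V .$$
The partial trace from this space to $\mathscr L(\mathbb C^q)$ is equivariant and onto, so its kernel is $V$. Each $|\psi_s\rangle\langle\psi_s|$ has partial trace $I/q$. Hence
$$\mathcal C=\Big\{\sum_sz_s\,\psi_s\otimes\overline{\psi_s}\ :\ \sum_sz_s=0\Big\}$$
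is a subspace of $V$ of dimension $D-1$. If $X$ acts on any one of the four tensor factors, then
$$\langle\psi_s\otimes\overline{\psi_s},\,X(\psi_t\otimes\overline{\psi_t})\rangle=\delta_{st}\operatorname{Tr}(X)/q ,$$
where the trace is taken on that factor. So $\mathcal C$ detects the compression to $V$ of every one-site operator.

It remains to check that these compressions span a space containing $W_{\mathsf{Ad}}$. By Pieri's rule, $V\otimes\mathbb C^q$ is a sum of three inequivalent irreducibles. Hence $\operatorname{Hom}_G(\mathbf1\oplus\mathsf{Ad},\mathscr L(V))$ has dimension $3$, and the adjoint has multiplicity $2$.

Compressing the action of $X\in\mathfrak{sl}_q$ on the first factor and on the third factor gives two intertwiners $\mathsf{Ad}\to\mathscr L(V)$. Their expectations in the highest-weight vector $e_1\otimes e_1\otimes\overline{e_q}\otimes\overline{e_q}$ are $X_{11}$ and $-X_{qq}$. These functionals are independent on $\mathfrak{sl}_q$ for $q\ge3$. The two images therefore span $W_{\mathsf{Ad}}$. ∎

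### C. The optimal pure rate for orthogonal groups

Eigenspaces of finite subgroups are a familiar source of codes; see, for example, [18]. One such family matches Theorem 3(b).

**Proposition 2.** Let $m=2^t\ge8$, and let $\lambda$ be a dominant weight of $\mathrm{SO}(m)$ with nonzero first Dynkin label. As $n\to\infty$, the largest pure depth-$2$ code in $V_{n\lambda}$ has dimension $(1/m+o(1))\,d_{n\lambda}$.

*Proof.* The upper bound follows from Theorem 3(b) and (9).

For the lower bound, index the coordinates by $x\in\mathbb F_2^t$. The matrices $\operatorname{diag}\big((-1)^{a\cdot x}\big)_x$, for $a\in\mathbb F_2^t$, form an abelian subgroup of $\mathrm{SO}(m)$ of order $m$. One of its joint eigenspaces in $V_{n\lambda}$ has dimension at least $d_{n\lambda}/m$. Let $P$ be the projector onto that eigenspace.

The subgroup acts on $e_x\wedge e_y$ by the character $a\mapsto(-1)^{a\cdot(x+y)}$, which is nontrivial for $x\ne y$. Thus $W_{\mathsf{Ad}}$ is spanned by operators that send each eigenspace into a different one. Hence $PW_{\mathsf{Ad}}P=0$. ∎

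### D. Significance of the examples

The examples show two regimes. In $(2,0,\dots,0,2)$, for $q=3$ and even $q$, the optimum is set by the room left after one tensor factor is removed. For large highest weights, Corollary 1 shows that exact detection imposes rank conditions that the program (8) misses. For $\mathrm{SO}(m)$ as in Corollary 1, the SDP overestimates the optimum by a factor of at least $m/4-o(1)$.

Three questions are not settled here:

- the optimal limiting rate for $\mathrm{SU}(q)$ with $q\ge3$;
- attainment in Proposition 1 for odd $q\ge5$;
- whether impure codes can exceed the rate $1/m$ in Proposition 2, where our bound for them is $2/m$.

## Appendix A. The Multiplicity-Free Case of $\mathrm{SU}(2)$

By [1, App. B], depth-$2$ codes in the spin-$n/2$ representation are exactly the permutation-invariant $n$-qubit codes that detect every one-qubit error.

**Theorem A1.** The largest depth-$2$ code in the spin-$n/2$ representation has dimension $\lfloor n/3\rfloor+1$ if $n\ne3$, and dimension $1$ if $n=3$. Consequently, for $K\ge3$, the shortest $K$-dimensional permutation-invariant qubit code of distance at least $2$ has length $3K-3$.

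*Proof.* Inequality (7) gives $3K\le2(n+2)-(n+1)=n+3$. For $n=3$, Theorem 3(c) gives $2K\le3$. Any line is a code, so the cases $n=1$ and $n=3$ are settled.

For the other lengths, use the basis $|m\rangle$, $-n/2\le m\le n/2$, in which
$$J_z|m\rangle=m|m\rangle,\qquad J_+|t-\tfrac12\rangle=\gamma_t|t+\tfrac12\rangle,\qquad\gamma_t=\sqrt{h^2-t^2},\qquad h=\frac{n+1}2 .$$
Note that $\gamma_{-t}=\gamma_t$. Call a set of nonzero vectors *admissible* if their supports are disjoint and all matrix elements of $J_z$ and $J_+$ among them vanish, including the diagonal ones. An admissible set spans a depth-$2$ code, since $J_-=J_+^\dagger$.

*Pairs.* Following [4, §2.4], for a weight $m$ with $1\le m\le n/2-1$ put
$$x_m=\sqrt m\,|m+1\rangle+\sqrt{m+1}\,|{-m}\rangle,\qquad y_m=\sqrt m\,|{-m-1}\rangle-\sqrt{m+1}\,|m\rangle .$$
Both vectors have zero $J_z$ expectation. The only matrix element of $J_+$ allowed by their supports is
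$$\langle x_m,J_+y_m\rangle=\sqrt{m(m+1)}\,(\gamma_{-m-1/2}-\gamma_{m+1/2})=0 .$$
So the pair is admissible.

*Reduction to central blocks.* Every $n\notin\{1,3\}$ can be written as $n=n_0+6s$, with $s\ge0$ and $n_0\in\{0,2,4,5,7,9\}$. Suppose that the spin-$n/2$ representation has an admissible set of $\lfloor n_0/3\rfloor+1$ vectors supported on $|m|\le n_0/2$. Adjoin the pairs with
$$m=n_0/2+2+3i,\qquad0\le i<s .$$
Weights in different blocks differ by at least $2$, so the union is admissible. Its size is $\lfloor n_0/3\rfloor+1+2s=\lfloor n/3\rfloor+1$.

For $n_0=0$ or $2$, take $\{|0\rangle\}$ as the central block. For $n_0=4$ take $\{x_1,y_1\}$, and for $n_0=5$ take $\{x_{3/2},y_{3/2}\}$.

*The blocks $n_0=7$ and $n_0=9$.* Write $n_0=2\ell+1$ with $\ell\in\{3,4\}$, so that $h\ge\ell+1$. Set
$$(\epsilon,a)=\begin{cases}\big(1,\ \gamma_1^2/\gamma_2^2\big),&\ell=3,\\[2pt]\big(-1,\ 5\gamma_1^2/(3\gamma_3^2)\big),&\ell=4,\end{cases}\qquad b=\frac{(2\ell-1)a-1}{2\ell+1}.$$
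For $\ell=3$ we have $a\ge1$, $b\ge4/7$ and $\gamma_3^2/\gamma_0^2\ge7/16$. For $\ell=4$ we have $a\ge5/3$, $b\ge1$ and $\gamma_4^2/\gamma_0^2\ge9/25$. In both cases $4ab\gamma_\ell^2\ge\gamma_0^2$, so some real $\varphi$ satisfies
$$\gamma_0+2\gamma_\ell\sqrt{ab}\cos\varphi=0. \tag{A1}$$
Define
$$f=\sqrt a\,|{-\ell}+\tfrac12\rangle+|\tfrac12\rangle+\epsilon e^{i\varphi}\sqrt b\,|\ell+\tfrac12\rangle,$$
$$f'=e^{i\varphi}\sqrt b\,|{-\ell}-\tfrac12\rangle+|{-\tfrac12}\rangle+\epsilon\sqrt a\,|\ell-\tfrac12\rangle .$$
The choice of $b$ makes both $J_z$ expectations zero. Equation (A1) says that $\langle f,J_+f'\rangle=0$.

For $\ell=3$ take the list $(f',f,g)$, where $g=|{-\tfrac32}\rangle-|\tfrac32\rangle$. For $\ell=4$ take the list $(f',f,y_{3/2},x_{3/2})$. In each list, the vectors have zero $J_z$ expectation and occupy consecutive residue classes of weights modulo $\ell$. It therefore suffices to check the matrix element of $J_+$ from each vector to the next, cyclically.

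For $\ell=3$, the elements not yet checked are
$$\langle g,J_+f\rangle=\sqrt a\,\gamma_2-\gamma_1=0,\qquad\langle f',J_+g\rangle=\gamma_1-\sqrt a\,\gamma_2=0 .$$
For $\ell=4$, they are
$$\langle y_{3/2},J_+f\rangle=\frac{\sqrt{3a}\,\gamma_3-\sqrt5\,\gamma_1}{\sqrt2}=0,\qquad\langle f',J_+x_{3/2}\rangle=\frac{\sqrt5\,\gamma_1-\sqrt{3a}\,\gamma_3}{\sqrt2}=0 .$$
Both lists are admissible, and they have the required sizes $3$ and $4$.

The statement about length follows because every subspace of a code detects the same errors. ∎

## Appendix B. Feasible Points of the Semidefinite Program

This appendix proves Theorem 4. Write $V=V_{n\lambda}$ and $N=d_{n\lambda}$, so that $N\to\infty$. The symbol $\|\cdot\|$ denotes the operator norm, and $\mathscr P_0$ is the projector of $\mathscr L(V)$ onto $W_{\mathbf1}=\mathbb CI$.

### A. A superoperator form of the program

Let $\sharp$ be the linear involution on superoperators that exchanges
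$$X\mapsto EXF^\dagger\qquad\text{and}\qquad X\mapsto\langle F,X\rangle E .$$
In a basis of matrix units, it swaps two of the four indices. It preserves equivariance, and it exchanges self-adjoint superoperators with Hermiticity-preserving ones. Moreover,
$$\mathrm{id}^\sharp=N\mathscr P_0,\qquad\mathscr P_0^\sharp=\mathrm{id}/N,\qquad\operatorname{Tr}\mathscr B=\langle I,\mathscr B^\sharp I\rangle .$$

**Lemma B1.** Let $K\ge2$, let $\mathscr B$ be a nonzero equivariant superoperator, and put $\mathscr A=\mathscr B^\sharp$. Suppose that $\mathscr A\succeq0$, that $K\mathscr B-\mathscr A\succeq0$, and that $K\mathscr B-\mathscr A$ vanishes on $W_{\mathbf1}\oplus W_{\mathsf{Ad}}$. Then (8) is feasible for every dimension $K'$ with $1\le K'\le K$.

*Proof.* Rescale so that $\operatorname{Tr}\mathscr A=K$. Then
$$\operatorname{Tr}\mathscr B=\langle I,\mathscr AI\rangle=K\langle I,\mathscr BI\rangle=K\operatorname{Tr}\mathscr A=K^2 .$$
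Define
$$[A_\xi]_{st}=\sum_i\langle E_i^s,\mathscr AE_i^t\rangle,\qquad[B_\xi]_{st}=\sum_i\langle E_i^s,\mathscr BE_i^t\rangle .$$
These entries equal $\operatorname{Tr}(\Pi_{\xi st}\mathscr A)$ and $\operatorname{Tr}(\mathrm{Twirl}_{\xi st}\mathscr A)$, respectively. Both identities are immediate for rank-one $\mathscr A$ and extend by linearity. Hence $\operatorname{vec}B=M\operatorname{vec}A$. The other constraints for dimension $K$ follow from the hypotheses and the two traces.

For $K'<K$ we argue as in [17]. Put $\eta=(K-K')/(KK'-1)\ge0$ and $\mathscr B'=\mathscr B+\eta\mathscr A$. Then $\mathscr B'^\sharp=\mathscr A+\eta\mathscr B\succeq0$, and
$$K'\mathscr B'-\mathscr B'^\sharp=\frac{K'^2-1}{KK'-1}\,(K\mathscr B-\mathscr A).$$
So the preceding argument applies to $\mathscr B'$ and $K'$. ∎

### B. Coherent-state symbols

Let $\mathbb T$ be a maximal torus, and let $v_\lambda$ be a unit highest-weight vector of $V_\lambda$. Let $L\supseteq\mathbb T$ be the stabilizer of the line through $v_\lambda$. We may take $v=v_\lambda^{\otimes n}$ as the highest-weight vector of $V$. Define the equivariant map $S:\mathscr L(V)\to L^2(G/\mathbb T)$ by
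$$(SX)(g)=\sqrt N\,\langle gv,Xgv\rangle,\qquad\text{so that}\qquad S^\dagger f=\sqrt N\int f(g)\,|gv\rangle\langle gv|\,dg .$$
The identity $N\int|gv\rangle\langle gv|\,dg=I$ shows that $S$ is a contraction and that $\|S^\dagger f\|\le N^{-1/2}\|f\|_\infty$. By Lemma 1, $S$ is injective.

**Lemma B2.** On $W_{\mathsf{Ad}}$ we have $S^\dagger S=\mathrm{id}+o(1)$ in operator norm. There is also a constant $C$, depending only on $G$ and $\lambda$, such that for large $n$ every superoperator $\Delta$ supported on $W_{\mathsf{Ad}}$ satisfies $\|\Delta^\sharp\|\le C\|\Delta\|/N$.

*Proof.* Let $\mathcal F$ be the adjoint isotypic component of $L^2(G/L)$. It is a finite-dimensional space of continuous functions and does not depend on $n$. We have $SW_{\mathsf{Ad}}\subseteq\mathcal F$ and $S^\dagger\mathcal F\subseteq W_{\mathsf{Ad}}$. Also,
$$(SS^\dagger f)(g)=\int f(gg')\,N|\langle v_\lambda,g'v_\lambda\rangle|^{2n}\,dg' .$$
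The weight in this integral is a probability density. Its mass outside any neighborhood of $L$ tends to zero, because $N$ grows only polynomially in $n$. Hence $SS^\dagger\to\mathrm{id}$ on $\mathcal F$.

Since $S$ is injective, it follows that $S:W_{\mathsf{Ad}}\to\mathcal F$ is bijective for large $n$, with singular values tending to $1$. This proves the first claim.

For large $n$, every $E\in W_{\mathsf{Ad}}$ with $\|E\|_2=1$ equals $S^\dagger f$ for some $f\in\mathcal F$ with $\|f\|_2\le2$. All norms on $\mathcal F$ are equivalent, so $\|E\|\le cN^{-1/2}$ for a constant $c$. In an orthonormal basis $(E_a)$ of $W_{\mathsf{Ad}}$,
$$\Delta^\sharp(X)=\sum_{a,b}\Delta_{ab}E_aXE_b^\dagger .$$
The second claim follows with $C=(c\dim\mathcal F)^2$. ∎

### C. Proof of Theorem 4

Let $w$ be the Weyl group element in the hypothesis. On $L^2(G/\mathbb T)$ define
$$(Rf)(g)=\sum_{s=1}^{k-1}f(gw^s).$$
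The operator $\mathrm{id}+R$ is $k$ times the orthogonal projector onto the $w$-invariant functions. The adjoint component of $L^2(G/\mathbb T)$ is spanned by the functions $g\mapsto\langle X,\mathsf{Ad}(g)H\rangle$ with $H$ in the Cartan subalgebra. Since $\sum_{s=0}^{k-1}w^sH=0$, the operator $\mathrm{id}+R$ annihilates this component.

Consequently $\Theta=S^\dagger RS$ is equivariant and self-adjoint, and
$$\Theta\succeq-\mathrm{id},\qquad\Theta(I)=(k-1)I,\qquad\Theta|_{W_{\mathsf{Ad}}}=-\mathrm{id}+o(1). \tag{B1}$$
Explicitly,
$$\Theta(X)=N\sum_{s=1}^{k-1}\int Z_{g,s}XZ_{g,s}^\dagger\,dg,\qquad Z_{g,s}=|gv\rangle\langle gw^sv| .$$
Therefore
$$0\le\langle X,\Theta^\sharp X\rangle=N\sum_{s=1}^{k-1}\int|\langle gv,Xgw^sv\rangle|^2\,dg\le(k-1)\|X\|_2^2. \tag{B2}$$

Let $\mathcal H$ be the real vector space of equivariant superoperators on $W_{\mathsf{Ad}}$ that are self-adjoint and preserve Hermiticity, extended by zero to $\mathscr L(V)$. Fix $0<\varepsilon<1$ with $C\varepsilon<1/\kappa-k$, and put $K=\lfloor\kappa N\rfloor$. For $z\in\mathbb R$ and $\Delta\in\mathcal H$, set
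$$\mathscr B=\mathrm{id}+(1-\varepsilon)\Theta+z\mathscr P_0+\Delta,$$
$$\mathscr A=\mathscr B^\sharp=N\mathscr P_0+(1-\varepsilon)\Theta^\sharp+\frac zN\,\mathrm{id}+\Delta^\sharp .$$

Both superoperators are equivariant, self-adjoint and Hermiticity-preserving. The requirement that $\mathscr B-\mathscr A/K$ vanish on $W_{\mathbf1}\oplus W_{\mathsf{Ad}}$ is thus an affine equation for $(z,\Delta)$ with values in $\mathbb R\oplus\mathcal H$. By Lemma B2, its linear part differs from the identity by $O(1/(KN))$. For large $n$ it has a unique solution. By (B1) and (B2), this solution satisfies
$$z=\frac1\kappa-k+\varepsilon(k-1)+o(1),\qquad\Delta=-\varepsilon\,\mathrm{id}_{W_{\mathsf{Ad}}}+o(1).$$

The choice of $\varepsilon$ gives $z\ge C\|\Delta\|$ for large $n$. Lemma B2 and (B2) then show that $\mathscr A\succeq N\mathscr P_0\succeq0$.

On the orthogonal complement of $W_{\mathbf1}\oplus W_{\mathsf{Ad}}$, (B1) gives $K\mathscr B\succeq K\varepsilon\,\mathrm{id}$. On the same space, $\mathscr A$ has norm at most $k-1+o(1)$. Since $K\to\infty$, we obtain $K\mathscr B-\mathscr A\succeq0$ for large $n$. Lemma B1 completes the proof. ∎

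## References

[1] E. Kubischta and I. Teixeira, "MacWilliams identities for intrinsic quantum codes," arXiv:2604.16023.

[2] E. Kubischta and I. Teixeira, "Intrinsic quantum codes," arXiv:2511.14840.

[3] C. Bumgardner, "Codes in $W^*$-metric spaces: Theory and examples," arXiv:1205.4517.

[4] R. S. Okada, "A quantum analog of Delsarte's linear programming bounds," arXiv:2502.14165.

[5] I. Teixeira, "Orthogonal polynomials and the MacWilliams transform for permutation-invariant qudit codes," arXiv:2605.15372.

[6] E. Kubischta and I. Teixeira, "Minimum-length permutation-invariant qudit codes from edge-colorings of complete graphs," arXiv:2605.22439.

[7] Y.-X. Zhang and J.-L. Chen, "Optimal lengths of permutation-invariant quantum codes," arXiv:2612.00683.

[8] A. Barg, "On the minimum length of permutation-invariant codes," arXiv:2612.37222.

[9] G. Anglès Munné, A. Nemec, and F. Huber, "SDP bounds on quantum codes," arXiv:2408.10323.

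[10] V. Strassen, "Rank and optimal computation of generic tensors," *Linear Algebra Appl.*, vol. 52/53, 1983.

[11] P. Horodecki, J. A. Smolin, B. M. Terhal, and A. V. Thapliyal, "Rank two bipartite bound entangled states do not exist," *Theoret. Comput. Sci.*, vol. 292, 2003.

[12] I. Devetak and P. W. Shor, "The capacity of a quantum channel for simultaneous transmission of classical and quantum information," *Commun. Math. Phys.*, vol. 256, 2005.

[13] K. Brádler, N. Dutil, P. Hayden, and A. Muhammad, "Conjugate degradability and the quantum capacity of cloning channels," arXiv:0909.3297.

[14] M. Girard, D. Leung, J. Levick, C.-K. Li, V. Paulsen, Y. T. Poon, and J. Watrous, "On the mixed-unitary rank of quantum channels," arXiv:2003.14405.

[15] F. A. Berezin, "Covariant and contravariant symbols of operators," *Math. USSR-Izv.*, vol. 6, 1972.

[16] B. Simon, "The classical limit of quantum partition functions," *Commun. Math. Phys.*, vol. 71, 1980.

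[17] E. M. Rains, "Monotonicity of the quantum linear programming bound," *IEEE Trans. Inf. Theory*, vol. 45, 1999.

[18] J. Jakob, "Quantum distance of large symmetry-sector codes equals a classical systole," arXiv:2612.02314.
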